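# Optimal rates for integrated covariances in the simultaneous presence of endogenous noise, anticipating observation times and jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Itô semimartingales with bounded characteristics are observed nonsynchronously, with durations within a factor $1+\varepsilon$ of $1/n$. The observation error is the sum of a centered term with an exponential moment and an endogenous term, which is $\kappa\sqrt n$ times the latest increment of a continuous semimartingale. The observation times may depend in any way on the latent processes up to $\ell$ units of time ahead. For bounded $\varepsilon$, $\kappa\le1$ and jumps of activity index below one, we show that the minimax rate for estimating the integrated covariance is
$$n^{-1/4}\vee\varepsilon^{1/2}\big(\ell\wedge\kappa n^{-1/2}\big)^{1/4}.$$
Thus neither endogenous noise nor anticipation changes the usual rate $n^{-1/4}$ by itself, but together they can slow it to $n^{-1/8}$. The rate is attained by a truncated estimator which pre-averages first in tick time and then in calendar time. The lower bound already holds for Brownian motions. For bounded jumps of infinite variation we determine the exponent of the minimax rate.

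*Keywords*: Endogenous noise; Integrated covariance; Jumps; Minimax rate; Nonsynchronous observations; Pre-averaging; Time endogeneity.

## 1 Introduction

The integrated covariance of two log-prices is what remains of their quadratic covariation once the co-jumps are removed. To estimate it from transaction data one has to cope with nonsynchronous trading, microstructure noise and jumps. The standard remedies are the overlapping sums of Hayashi and Yoshida [6], pre-averaging (Jacod et al. [7], Christensen et al. [2]) and thresholding (Mancini [17]). Koike [10] combined the three and proved a central limit theorem with rate $n^{-1/4}$ for jumps of finite variation. By Gloter and Jacod [5], this rate cannot be improved.

The model of [10] is endogenous in two ways. First, the price recorded at time $t_i$ is
$$Y_i=Z_{t_i}+\kappa\sqrt n\,\big(\underline X_{t_i}-\underline X_{t_{i-1}}\big)+\zeta_i ,\tag{1.1}$$
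where $\zeta_i$ is conditionally centered and $\underline X$ is a continuous semimartingale which may be correlated with $Z$. Noise of this type goes back to Kalnina and Linton [9]; we have added the scale $\kappa$. Second, the times may depend on $Z$ and $\underline X$, provided that they are determined a little in advance.

Endogenous times have been studied without noise by Fukasawa [4], Li et al. [14] and Potiron and Mykland [18], and with noise by Li, Zhang and Zheng [15]. Koike [11, 12] removed the requirement of advance determination. Under regularity conditions on the durations, he showed that time endogeneity leaves the limit law of pre-averaging estimators unchanged, and [11] covers the noise (1.1). See [13] for the total covariation in the presence of jumps.

All of these results assume that the observation times are stopping times. This says that trading activity tells us almost nothing about the direction of the next move. It can fail when traders act on private information, when time stamps run early, or when records are filtered using later prices. Realized variance along path-dependent partitions can have an arbitrary limit (Davis et al. [3]), but this does not tell us what a better estimator could achieve.

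In this paper we determine how much time endogeneity the model (1.1) can bear. We assume only that the $t_i+\ell$ are stopping times, where $\ell\in[0,\infty]$, and that the durations lie within a bounded factor $1+\varepsilon$ of $1/n$. For bounded characteristics, jumps of index below one, $\kappa\le1$ and $\zeta_i$ with an exponential moment, the minimax rate is exactly
$$r_n=n^{-1/4}\vee\varepsilon^{1/2}\big(\ell\wedge\kappa n^{-1/2}\big)^{1/4}.\tag{1.2}$$
For fixed $\varepsilon>0$ this gives the following rates.

| Look-ahead | $\kappa=0$ | $\kappa=1$ |
|---|---|---|
| $\ell\le n^{-1}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $n^{-1}\le\ell\le n^{-1/2}$ | $n^{-1/4}$ | $\ell^{1/4}$ |
| $n^{-1/2}\le\ell\le\infty$ | $n^{-1/4}$ | $n^{-1/8}$ |

With endogenous noise, the classical rate therefore survives if and only if the look-ahead spans a bounded number of trades. On the other hand, consistent estimation remains possible even when the times depend on the whole latent path. To our knowledge, this interaction between the two kinds of endogeneity has not been described before.

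The heuristic reason for (1.2) is that the noise and the price call for different clocks. Suppose that the trading intensity fluctuates by a fraction $\varepsilon$ on a time scale $s\lesssim\ell$. Giving equal weight to each trade makes the endogenous noise telescope, but allows the fluctuations to tilt the average price by $\varepsilon\sqrt s$. Giving equal weight to each unit of time removes the tilt, but leaves noise of size $\varepsilon\kappa/\sqrt{ns}$. These two errors are equal at $s=\kappa n^{-1/2}$. Finally, a systematic error $\alpha$ in the price level costs $\alpha^{1/2}$ in the covariance.

The main work is to show that no estimator avoids both errors. We construct a measure-preserving transformation of Wiener space which displaces the price and the noise together, and observation times at which the displacements cancel. The construction uses the pursuit process of Lifshits and Setterqvist [16] and Wilson's layering of the normal density [20].

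Section 2 describes the model and reviews the stopping time case. Section 3 contains the estimator and the main results. Section 4 treats co-jumps, autocorrelated noise and asymptotic normality. The proofs are in the Appendix.

## 2 The model and a brief review of the stopping time case

Fix a constant $K\ge10$. A stochastic basis $(\Omega,\mathcal F^{(0)},(\mathcal F_t)_{t\ge0},P)$ carries a process $Z=(Z^1,Z^2)$, a continuous process $\underline X=(\underline X^1,\underline X^2)$, and random times $0=t^l_0<t^l_1<\cdots$ for $l=1,2$. Errors $\zeta^l_i$ are defined on an extension. For $i\ge1$ let $Y^l_i$ be given by (1.1) for asset $l$. The data are the pairs $(t_i^l,Y_i^l)$ with $t^l_i\le1$.

The parameters $\varepsilon\in[0,K]$, $\ell\in[0,\infty]$ and $\kappa\in[0,1]$ may depend on $n$, while $\beta\in[0,2)$ is fixed. We use the following conditions.

**[K$_\beta$]** $(Z,\underline X)$ is an Itô semimartingale. Its spot characteristics $(b,c,F)$, for the truncation function $x1_{\{|x|\le1\}}$, satisfy
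$$|b_t|+\operatorname{tr}c_t+\int(|x|^\beta\wedge1)F_t(dx)\le K .$$

**[N]** Conditionally on $\mathcal F^{(0)}$, each $\zeta_i^l$ is centered and $e^{|\zeta^l_i|}$ has mean at most $K$. Errors attached to different times are conditionally independent. The two errors at a common time may be dependent.

**[D$_\varepsilon$]** $(1+\varepsilon)^{-1}\le n(t^l_i-t^l_{i-1})\le1+\varepsilon$ for all $i$ and $l$.

**[L$_\ell$]** Every $t^l_i+\ell$ is an $(\mathcal F_t)$-stopping time. For $\ell=\infty$ this is no restriction.

Let $\mathcal M_n(\beta)$ be the class of models satisfying these four conditions. The quantities of interest are
$$IC=\int_0^1c_t^{12}dt,\qquad JV=\sum_{t\le1}\Delta Z^1_t\Delta Z^2_t .$$
A sequence $v_n$ is *attainable* on a class if some estimators have error $O_p(v_n)$ uniformly over it. It is a *lower bound* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\widehat C_n}\ \sup\ P\big(|\widehat C_n-IC|\ge cv_n\big)\ge\tfrac13 ,$$
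where the infimum is over all estimators and the supremum is over the class. It is the *minimax rate* if it is both.

The strong predictability condition of [10] requires the $t_i^l$ to be stopping times of a delayed filtration, with a delay of larger order than $n^{-1/2}$. It can be read as [L$_\ell$] with negative $\ell$. The results of [11, 12] concern $\ell=0$. These papers allow more general durations and noise tails than [D$_\varepsilon$] and [N]. In return they need regular coefficients and convergence of the conditional durations, which we do not assume. The only result we need from the stopping time case is the following.

**Theorem 2.1** ([5]). *The model $Y_i=\sigma W_{i/n}+\zeta_i$, $i\le n$, with a standard Wiener process $W$ and independent standard normal $\zeta_i$, is locally asymptotically normal at $\sigma=1$ with rate $n^{-1/4}$. In particular, for small fixed $t>0$ and large $n$, the laws for $\sigma=1$ and $\sigma=1+tn^{-1/4}$ are within $1/3$ in total variation.*

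## 3 Main results

Put
$$k=\lceil\kappa\sqrt n\rceil\vee1,\qquad h_0=20(1+K)n^{-1/2}.$$
Choose a block length $h\ge h_0$, and let $N=\lfloor1/h\rfloor$ and $i^l(t)=\min\{i:t_i^l>t\}$. We first average $k$ consecutive ticks, and then average the result over its starting point in calendar time:
$$\overline Y^l_j=\frac2h\int_{(j-1)h}^{(j-1/2)h}\frac1k\sum_{p=1}^kY^l_{i^l(t)+p}\,dt,\qquad j=1,\dots,N .$$
Set $D_j^l=\overline Y{}^l_j-\overline Y{}^l_{j-1}$ for $2\le j\le N$. For two sequences $x,y$ write
$$Q(x,y)=\sum_{2\le i,j\le N,\ |i-j|\le1}x_iy_j .$$

**Definition 3.1** (Two-clock estimators). Let $u=\sqrt h(\log n)^2$ and $f(x)=x1_{\{|x|\le u\}}$, applied termwise. We define
$$\widehat{QC}(h)=Q(D^1,D^2),\qquad\widehat{IC}(h)=Q\big(f(D^1),f(D^2)\big).$$

The sum over overlapping pre-averages and the truncation follow [2, 10]. The new element is the combination of the two averages.

### 3.1 Finite variation jump case

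Recall $r_n$ from (1.2).

**Theorem 3.1** (Upper bound). *Suppose $\beta<1$ and $h_0\le h=O(n^{-1/4})$. Then, uniformly over $\mathcal M_n(\beta)$,*
$$\widehat{IC}(h)-IC=O_p\big(h^{1/2}+r_n^2h^{-1/2}\big).$$
*In particular, the error is $O_p(r_n)$ for $h=h_0\vee r_n^2$.*

**Theorem 3.2** (Lower bound). *For every $\beta$, the sequence $r_n$ is a lower bound on $\mathcal M_n(\beta)$. This already holds on the subclass where $(Z,\underline X)$ is a Brownian motion with constant covariance matrix and the $\zeta_i^l$ are standard normal. The same bound holds for estimating the integrated variance of $Z^2$.*

The proofs are in Appendices A and B. Together they give our main conclusion.

**Corollary 3.1.** *For $\beta<1$, the minimax rate on $\mathcal M_n(\beta)$ is $r_n$. The rate $n^{-1/4}$ is attainable if and only if $\varepsilon^2(n\ell\wedge\kappa\sqrt n)$ is bounded.*

In the models that give the second term of $r_n$, the first asset is observed at the times $i/n$. The times of the second asset anticipate both its price and the process $\underline X^2$.

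Condition [D$_\varepsilon$] excludes Poisson sampling. The next result covers it, with a loss of at most $(\log n)^{1/4}$ relative to (1.2) with $\varepsilon=1$.

**Proposition 3.1.** *Let $\kappa=1$ and $\beta<1$. Consider a sequence of models satisfying [K$_\beta$], [N] and [L$_\ell$]. Suppose that, with probability tending to one, every interval $(t,t+Kn^{-1/2}]\subset[0,1]$ contains at least $k+1$ times of each asset. Put*
$$\tilde r_n=n^{-1/4}\vee\big((\ell\log n)\wedge n^{-1/2}\big)^{1/4}.$$
*Then $\widehat{IC}(h_0\vee\tilde r_n^2)-IC=O_p(\tilde r_n)$.*

Since [D$_1$] implies this counting condition, $n^{-1/8}$ remains the exact rate under it when $\ell\ge n^{-1/2}$.

### 3.2 Infinite variation jump case

When $r_n$ is large the blocks are long, and truncation removes only fairly large jumps. It is then better to estimate the total covariation on long blocks and the co-jumps on short ones. Define
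$$\widehat{JV}=\widehat{QC}(h_0)-\widehat{IC}(h_0),\qquad\widetilde{IC}=\widehat{QC}(h_0\vee r_n^2)-\widehat{JV}.$$
Let $\mathcal M^b_n(\beta)$ be the subclass of $\mathcal M_n(\beta)$ on which $|\Delta Z|\le1$.

**Theorem 3.3.** *Suppose $1\le\beta<2$.*

*(a) Uniformly over $\mathcal M^b_n(\beta)$,*
$$\widetilde{IC}-IC=O_p\big(r_n+n^{-(2-\beta)/4}(\log n)^4\big).$$

*(b) For every $\eta>0$, the sequence $r_n\vee n^{-(2-\beta)/4-\eta}$ is a lower bound on $\mathcal M_n^b(\beta)$.*

The proof is in Appendix C. The jump term is the counterpart, for noisy data, of the bound of Jacod and Reiss [8]. The point of the theorem is that the cost of jumps and the cost of endogeneity do not compound. For fixed $\varepsilon,\kappa>0$ and $\ell\ge n^{-1/2}$, the minimax rate on $\mathcal M^b_n(\beta)$ is exactly $n^{-1/8}$ for all $\beta<3/2$. This rate is not attainable for $\beta>3/2$.

## 4 Some related topics for statistical applications

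### 4.1 Estimation of the sum of the co-jumps

**Proposition 4.1.** *For $1\le\beta<2$ and every $\ell$, uniformly over $\mathcal M_n^b(\beta)$,*
$$\widehat{JV}-JV=O_p\big(n^{-(2-\beta)/4}(\log n)^4\big).$$

See Appendix C for a proof. Taking $\beta=1$, we see that for bounded jumps of finite variation the co-jump sum keeps the rate $n^{-1/4}$ up to logarithms. This is so even when the integrated covariance can only be estimated at the rate $n^{-1/8}$.

### 4.2 Autocorrelated noise

Section 4.2 of [10] considers noise which is a linear process in both kinds of innovations. It proves consistency for synchronous times and leaves the nonsynchronous case open; see Varneskov [19] for a kernel approach to dependent noise. Suppose that, in the tick time of each asset,
$$Y_i^l=Z^l_{t^l_i}+\sum_{v=0}^{i-1}\Big\{\lambda^l_v\zeta^l_{i-v}+\mu_v^l\sqrt n\big(\underline X^l_{t^l_{i-v}}-\underline X^l_{t^l_{i-v-1}}\big)\Big\},\tag{4.1}$$
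where $\sum_v(1+v)(|\lambda_v^l|+|\mu_v^l|)\le K$.

**Proposition 4.2.** *Theorem 3.1 with $\kappa=1$ remains true when (1.1) is replaced by (4.1).*

### 4.3 Asymptotic normality

In the slow regime, confidence intervals of optimal length cannot in general be based on a centered normal limit.

**Proposition 4.3.** *Suppose $n^{1/4}r_n\to\infty$. Let $\widehat C_n$ have error $O_p(r_n)$ uniformly over $\mathcal M_n(0)$. Then there is a sequence of models in $\mathcal M_n(0)$, in which $(Z,\underline X)$ is a Brownian motion not depending on $n$, such that $r_n^{-1}(\widehat C_n-IC)$ does not converge in law to a centered normal distribution, degenerate or not.*

Propositions 4.2 and 4.3 are proved in Appendix D.

# Appendix

Throughout, $n$ is large, and $x\lesssim y$ means $x\le Cy$ with a constant which is uniform over the class. Block $j$ is the interval $((j-1)h,jh]$.

## A Proof of Theorem 3.1 and Proposition 3.1

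Call a process $V$ *regular* if $V=V_0+\int b^V_t\,dt+M$, where $M$ is a locally square-integrable martingale and both $|b^V_t|$ and $d\langle M\rangle_t/dt$ are bounded in terms of $K$. The process $\underline X$ is regular, and so is $Z$ if $|\Delta Z|\le1$. By Doob's inequality, a regular process satisfies
$$\Big\|\sup_{0\le x\le s}|V_{t+x}-V_t|\Big\|_2\lesssim\sqrt s,\qquad s\le1.\tag{A.1}$$

Fix an asset and drop the index $l$. For $0\le p\le k$ put $\tau_p(t)=t_{i(t)+p}$ and
$$\Lambda_{j,p}(V)=\frac2h\int_{(j-1)h}^{(j-1/2)h}V_{\tau_p(t)}\,dt .$$
All times used here lie in block $j$, because $\tau_k(t)-t\le(k+1)(1+K)/n\le h/4$. The endogenous noise telescopes over consecutive ticks, so
$$\overline Y_j=\frac1k\sum_{p=1}^k\Lambda_{j,p}(Z)+\frac{\kappa\sqrt n}k\big\{\Lambda_{j,k}(\underline X)-\Lambda_{j,0}(\underline X)\big\}+e_j .\tag{A.2}$$
Note that $\kappa\sqrt n/k\le1$.

The term $e_j$ is a weighted mean of the $\zeta_i$ in block $j$. Its weights are $\mathcal F^{(0)}$-measurable and at most $2(1+K)/(nh)\lesssim h$. By [N], conditionally on $\mathcal F^{(0)}$ the vectors $(e^1_j,e_j^2)$ are independent and centered, with variances $O(h)$. The exponential Markov inequality gives $P(|e_j|>x\sqrt h)\lesssim e^{-cx}$ for some $c>0$. Hence (A.2) implies
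$$\max_j|D_j|\lesssim\max_j\operatorname{osc}_j(Z)+\max_j\operatorname{osc}_j(\underline X)+O_p(\sqrt h\log n),\tag{A.3}$$
where $\operatorname{osc}_j$ is the oscillation on the closure of block $j$.

The key step is that $\Lambda_{j,p}(V)$ is an Itô integral up to an error of order $r_n^2$.

**Lemma A.1.** *Suppose [D$_\varepsilon$] and [L$_\ell$], and let $V$ be regular. For each $j$ and $p$ there is a predictable $\phi$ with $|\phi|\le2$ such that*
$$\Big\|\Lambda_{j,p}(V)-V_{(j-1)h}-\int_{(j-1)h}^{jh}\phi\,dV\Big\|_2\lesssim r_n^2 .$$

*Proof.* Write $a=(j-1)h$. Let $\nu$ be the piecewise linear function with $\nu(t_i)=i/n$, and put $T(t)=\nu^{-1}(\nu(t)+p/n)$. By [D$_\varepsilon$],
$$0\le\tau_p(t)-T(t)\le\frac{1+K}n,\qquad(1+\varepsilon)^{-2}\le T'\le(1+\varepsilon)^2,\qquad\Big|T(t)-t-\frac pn\Big|\le\frac{\varepsilon p}n .\tag{A.4}$$
For $t$ uniform on $[a,a+h/2]$, let $\pi$ and $\pi^0$ be the densities of $T(t)$ and $t+p/n$. Both are $O(1/h)$ and vanish outside $[a,a+3h/4]$. The density $\pi^0$ is deterministic.

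By (A.4),
$$\Big|\Lambda_{j,p}(V)-\int V_v\pi(v)dv\Big|\lesssim\frac1h\int_a^{a+h}\sup_{0\le x\le(1+K)/n}|V_{v+x}-V_v|\,dv .$$
This has $L^2$ norm $O(n^{-1/2})$. Also $\int V_v\pi^0(v)dv=V_a+\int_a^{a+h}\phi^0dV$, where $\phi^0(v)=\int_v^\infty\pi^0$. It remains to treat
$$\int V_v(\pi-\pi^0)(v)\,dv=-\int V_v\psi'(v)\,dv,\qquad\psi(v)=\int_v^\infty(\pi-\pi^0).$$

The function $\psi$ vanishes outside $[a,a+3h/4]$, and
$$|\psi|\le1\wedge\frac{2\varepsilon k}{nh},\qquad|\psi'|\le\gamma\quad\text{for a deterministic }\gamma\text{ with }\int\gamma\lesssim\varepsilon .\tag{A.5}$$
The first bound follows from the last inequality in (A.4) and $\pi^0\le2/h$. For the second, note that $|\pi-\pi^0|\lesssim\varepsilon/h$ on the intersection of the two supports. Their symmetric difference lies within $\varepsilon p/n\lesssim\varepsilon h$ of the two deterministic endpoints of the support of $\pi^0$.

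Suppose first that $\ell\ge\kappa n^{-1/2}$. Put $s=k/n$ and $V^s_v=s^{-1}\int_v^{v+s}V_xdx$. Integration by parts gives
$$-\int V_v\psi'(v)dv=-\int(V_v-V_v^s)\psi'(v)dv+\int\psi(v)\frac{V_{v+s}-V_v}s\,dv .$$
By (A.1) and (A.5), both terms have $L^2$ norm $O(\varepsilon\sqrt s)$. Since $s\le\kappa n^{-1/2}+n^{-1}$, this is $O(r_n^2)$. We take $\phi=\phi^0$.

Now suppose that $\ell<\kappa n^{-1/2}$, and put $\lambda=\ell+(1+K)/n\le h/4$. The value $\psi(v)=-\int_0^v(\pi-\pi^0)$ is determined by $\nu$ on $[0,v]$. By [L$_\ell$] and [D$_\varepsilon$], it is therefore $\mathcal F_{v+\lambda}$-measurable. So $\psi(\cdot-\lambda)$ is adapted, continuous and of finite variation, and
$$\int_a^{a+h}\psi(v-\lambda)\,dV_v=-\int V_{v+\lambda}\psi'(v)\,dv .$$
This differs from $-\int V_v\psi'(v)dv$ by at most $\int\gamma(v)|V_{v+\lambda}-V_v|dv$, whose $L^2$ norm is $O(\varepsilon\sqrt\lambda)=O(r_n^2)$. We take $\phi=\phi^0+\psi(\cdot-\lambda)$. ∎

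**Lemma A.2.** *Suppose [N], [D$_\varepsilon$] and [L$_\ell$], and let $Z$ and $\underline X$ be regular. For $h_0\le h=O(n^{-1/4})$,*
$$\widehat{QC}(h)=[Z^1,Z^2]_1+O_p\big(h^{1/2}+r_n^2h^{-1/2}\big).$$

*Proof.* By (A.2) and Lemma A.1, for each asset,
$$\overline Y_j=Z_{(j-1)h}+\xi_j+e_j+R_j,\qquad E\sum_jR_j^2\lesssim r_n^4/h\lesssim1 .\tag{A.6}$$
Here $\xi_j$ is the integral over block $j$ of a bounded predictable process with respect to $(Z,\underline X)$.

Put $S_j=Z_{jh}-Z_{(j-1)h}$, $\eta_j=\xi_j+e_j$ and $d_j=\eta_j+(S_{j-1}-\eta_{j-1})$. Then $D_j=d_j+R_j-R_{j-1}$ and $E\sum_jd_j^2\lesssim1$. Since $|Q(x,y)|\le3|x||y|$ for the Euclidean norm,
$$Q(D^1,D^2)=Q(d^1,d^2)+O_p(r_n^2h^{-1/2}).$$

Expand $Q(d^1,d^2)$ into products of variables attached to single blocks. The variables of block $j$ enter only $d_j$ and $d_{j+1}$, through $\eta_j$ and $S_j-\eta_j$. For $2\le j\le N-1$, the products with both factors from block $j$ therefore add up to $S_j^1S_j^2$. The corresponding terms for the two end blocks are $O(h)$ in $L^1$. Integration by parts and (A.1) give
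$$\sum_{j=2}^{N-1}S^1_jS^2_j=[Z^1,Z^2]_1+O_p(\sqrt h).$$

The remaining terms form a bounded number of sums $\sum_jx_jy_{j+m}$, with $m\in\{1,2\}$ and $x,y\in\{S,\xi,e\}$. If one factor is $e$, the summands are centered and uncorrelated given $\mathcal F^{(0)}$, so the sum has second moment $O(Nh^2)=O(h)$. Otherwise $x_j$ is $\mathcal F_{jh}$-measurable, and $y_{j+m}$ is a later martingale increment with conditional variance $O(h)$ plus a drift of size $O(h)$. The martingale part of the sum then has second moment $O(h)$, and the drift part is $O(\sqrt h)$ in $L^1$. ∎

**Proof of Theorem 3.1.** Since $\beta<1$, we can write $Z=X+\sum_{t\le\cdot}\Delta Z_t$ with $X$ continuous and regular. Let $A_j$ be $D_j$ computed with $X$ in place of $Z$, and put $B_j=D_j-A_j$. By Lemma A.2, $Q(A^1,A^2)-IC$ has the asserted order.

By (A.3) and the exponential inequality for continuous martingales, $\max_{j,l}|A_j^l|\le u/2$ with probability tending to one. On this event $|f(D_j)-A_j|\le3(|B_j|\wedge u)$. Moreover, $|B_j|$ is at most the sum of $|\Delta Z_t|$ over blocks $j-1$ and $j$. Hence
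$$\big|\widehat{IC}(h)-Q(A^1,A^2)\big|\lesssim u\sum_{t\le1}\big(|\Delta Z_t|\wedge u\big).$$
By [K$_\beta$], the right side has mean $O(u^{2-\beta})=o(\sqrt h)$. ∎

**Proof of Proposition 3.1.** In the definition of $\Lambda_{j,p}$, cap $\tau_p(t)$ at $t+Kn^{-1/2}$. Set $e_j=0$ outside the $\mathcal F^{(0)}$-measurable event in the statement. Then (A.2) still holds on that event. The weights in $e_j$ are at most $1/k\lesssim h$. So it suffices to prove Lemma A.1 for continuous $V$, with $\tilde r_n$ in place of $r_n$.

If $\ell\log n\ge n^{-1/2}$, replace $\tau_p(t)$ by $\sigma(t)=t$. By (A.1) the error is $O(n^{-1/4})$ in $L^2$. Otherwise replace it by $\sigma(t)=\tau_p(t)+\ell$. The error is then at most the modulus of continuity of $V$ at lag $\ell$, which is $O(\sqrt{\ell\log n}+n^{-1/2})$ in $L^2$.

In both cases the $\sigma(t)$ are stopping times in $[(j-1)h,jh]$. The average of $V_{\sigma(t)}$ thus has the required form, where $\phi(v)$ is the fraction of $t$ with $\sigma(t)\ge v$. ∎

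## B Proof of Theorem 3.2

We start with two auxiliary results. The process in the first is the Markovian pursuit of [16].

**Lemma B.1.** *Let $W$ be a standard Wiener process and $w>0$. There is an absolutely continuous process $G$, adapted to $W$, such that $G_0=0$, $|W-G|\le w$ and $E\int_0^TG_t'^2dt\le\pi^2T/(4w^2)$ for all $T$.*

*Proof.* Put $\theta=\pi/(2w)$ and $g(x)=\theta\tan\theta x$. Solve $dV=dW-g(V)dt$ with $V_0=0$, up to the exit time from $(-w,w)$. The function $F(x)=-\log\cos\theta x\ge0$ satisfies $F'=g$ and $F''=\theta^2+g^2$. By Itô's formula,
$$F(V_t)+\tfrac12\int_0^tg(V_v)^2dv-\tfrac12\theta^2t$$
is a local martingale. Stop it at the exits from compact subintervals. Since $F\to\infty$ at $\pm w$, the exit time is infinite, and $E\int_0^Tg(V_t)^2dt\le\theta^2T$. Take $G=W-V$. ∎

**Lemma B.2.** *Equip $\mathbb R\times(0,1)$ with the product of the standard normal and uniform laws. There is a measure-preserving involution $(x,U)\mapsto(x',U')$, defined almost everywhere, such that $d(x,U):=x-x'$ satisfies $1/2\le|d|\le1$.*

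*Proof.* We use the layers of [20]. Let $\varphi$ be the normal density. Put $y=U\varphi(x)$ for $x\ge0$, and $y=\varphi(0)-U\varphi(x)$ for $x<0$. Then $(x,y)$ is uniform on a planar region.

The section of this region at height $y\in(0,\varphi(0))$ is an interval. Its length $L$ is at least $\sqrt{2\log2}>1$, since one of $y$ and $\varphi(0)-y$ is at most $\varphi(0)/2$. Cut the section into $2\lceil L/2\rceil$ equal pieces, whose length lies in $[1/2,1]$. Exchange the first piece with the second, the third with the fourth, and so on, by translations. ∎

We set $d=1$ on the exceptional null set. Note that $d(x',U')=-d(x,U)$ almost everywhere.

**The processes.** Assume $\varepsilon,\ell,\kappa>0$, and put
$$s=\tfrac15\big(\ell\wedge\kappa n^{-1/2}\big),\qquad A=\tfrac17\sqrt s,\qquad\alpha=\tfrac14(\varepsilon\wedge1)A .$$
Take the following independent objects:

- a standard Wiener process $W$ started at time $0$;
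- standard Wiener processes $B,B^0,B^1$ started at time $-1$;
- standard normal variables $\omega_j$ and uniform variables $U_j$, for $j\ge0$.

The filtration is generated by the four processes, with all $\omega_j$ and $U_j$ included in $\mathcal F_0$. For $\rho\in[0,2]$ let
$$Z^1=W,\qquad Z^2=B+\rho W,\qquad\underline X^1=0,\qquad\underline X^2=B^0+B^1 .\tag{B.1}$$
Then $IC=\rho$. The $\zeta^l_i$ are independent standard normal variables, and $t^1_i=i/n$.

Fix $a\in(0,1]$. Let $G$ be given by Lemma B.1 with $w=\alpha/a$. Put $H=a(W-G)$ and $\widehat H_t=H_{\lfloor nt\rfloor/n}$, so that $|\widehat H|\le\alpha$. We extend $G$, $H$ and $\widehat H$ by zero to negative times.

**The times of the second asset.** For $j\ge0$ define the trapezoid
$$q_j(t)=1\wedge\big(2-|t/s-2j|\big)_+ .$$
It equals one on $I_j=[(2j-1)s,(2j+1)s)$. At each point of $I_j$, at most one other trapezoid is nonzero, and it is $q_{j-1}$ or $q_{j+1}$. Let $A_j=A$ for even $j$ and $A_j=4A$ for odd $j$. Write $[j]\in\{0,1\}$ for the parity of $j$.

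Given a step function $m_j$ with values in $[0,2]$, put
$$x_j=A_j\int q_j'\,dB-\frac{A_j\sqrt n}\kappa\int m_jq_j\,dB^{[j]}+c_j\omega_j,\qquad y_j=A_j\,d(x_j,U_j).\tag{B.2}$$
The integrands have finite variation, so the integrals are defined pathwise. The number $c_j\ge0$ is chosen so that
$$A_j^2\int q_j'^2+\frac{A_j^2n}{\kappa^2}\int m_j^2q_j^2+c_j^2=1 .$$
This is possible because $n/\kappa^2\le1/(25s^2)$, so the first two terms add up to at most $\frac{16}{49}(2+\frac{16}{25})<1$.

We define a relative trading intensity $m$ in two rounds.

1. For even $j$, use (B.2) with $m_j=1$. Put $m=y_j/(y_j+\widehat H)$ on $I_j$.
2. For odd $j$, use (B.2) with $m_j=m$ on $I_{j-1}\cup I_{j+1}$ and $m_j=1$ elsewhere. With $q=\sum_iy_iq_i$, put $m=q/(q+\widehat H)$ on $I_j$.

For even $j$ we have $A/2\le|y_j|\le A$. For odd $j$ we have $|y_j|\ge2A$, hence $|q|\ge A$ on $I_j$. It follows that
$$|1/m-1|\le(\varepsilon\wedge1)/2 .\tag{B.3}$$
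Checking even and odd $I_j$ separately gives the identity
$$m\,(q+\widehat H)=\sum_jy_jm_jq_j\qquad\text{on }[0,\infty).\tag{B.4}$$

Define $t_i=t_i^2$ by $n\int_0^{t_i}m=i$. By (B.3), condition [D$_\varepsilon$] holds. The variable $y_j$ is known at time $(2j+2)s$ for even $j$, and at time $(2j+4)s$ for odd $j$. Therefore $m$ on $[0,t]$ is $\mathcal F_{t+5s}$-measurable, and [L$_\ell$] holds. Both properties persist if $B$ is replaced by another continuous adapted process.

Call this sampling rule $\mathcal R^+$. Let $\mathcal R^-$ be the same rule with $d$ replaced by $-d$. We consider two laws of the data in the model (B.1):

- $P_\rho^-$, where the times are given by $\mathcal R^-$;
- $P_\rho^+$, where they are given by $\mathcal R^+$ applied to $B+aG$ in place of $B$.

Both models belong to $\mathcal M_n(\beta)$ for every $\beta$.

**Lemma B.3.** *Uniformly in $\rho\in[0,1]$,*
$$\|P^+_{\rho+a}-P_\rho^-\|_{TV}\lesssim a^2/\alpha+a+(ns)^{-1/2}.$$

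*Proof. Step 1: removing the drift.* Under $P^+_{\rho+a}$ we have $Z^2=(B+aG)+\rho W+H$. The data therefore depend on $B$ only through the path of $B+aG$ on $[-1,2]$. Let $P^*$ be the law obtained on replacing this path by $B$. Under $P^*$ the second price is $B+\rho W+H$, and the times are given by $\mathcal R^+$.

Conditionally on $W$, the shift $aG$ is deterministic. The Cameron–Martin theorem and Lemma B.1 bound the Kullback–Leibler divergence between the two laws by
$$\tfrac12a^2E\int_0^2G_t'^2dt\lesssim a^4/\alpha^2 .$$
By Pinsker's inequality, $\|P^+_{\rho+a}-P^*\|_{TV}\lesssim a^2/\alpha$.

*Step 2: a measure-preserving transformation.* Run $\mathcal R^+$, and write $d_j=d(x_j,U_j)$. Regard $(B,B^0,B^1,(\omega_j))$ as an isonormal Gaussian process $\mathbb B$ on the direct sum of $L^2([-1,\infty);\mathbb R^3)$ and the space of square-summable sequences. Then (B.2) reads $x_j=\mathbb B(\mathbf e_j)$ for a unit vector $\mathbf e_j$.

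The $\mathbf e_j$ are orthonormal. Indeed, the $q_j'$ have disjoint supports, the $q_j$ of equal parity have disjoint supports, and different parities use different processes $B^{[j]}$. For even $j$ the vector $\mathbf e_j$ is deterministic. For odd $j$ it is measurable with respect to
$$\mathcal G=\sigma\big(W,\ (x_i,U_i)_{i\text{ even}}\big).$$

Apply the involution of Lemma B.2 to every pair $(x_j,U_j)$, and leave the orthogonal part of $\mathbb B$ unchanged. This produces variables $\widetilde U_j$ and the process $\widetilde{\mathbb B}=\mathbb B-\sum_jd_j\langle\mathbf e_j,\cdot\rangle$. The sum is locally finite in time.

We claim that $(W,\widetilde{\mathbb B},\widetilde U)$ has the same law as $(W,\mathbb B,U)$. Let $\mathbb B_\perp$ be the restriction of $\mathbb B$ to the orthogonal complement of the even vectors. The pair $(\mathbb B_\perp,(U_j)_{j\text{ odd}})$ is independent of $\mathcal G$. Given $\mathcal G$, the odd vectors form a fixed orthonormal family in that complement, so the odd involutions preserve the conditional law of this pair. The transformed pair thus has its original law and is still independent of $\mathcal G$. The transformed even pairs are $\mathcal G$-measurable and have their original joint law with $W$. This proves the claim.

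Now apply $\mathcal R^-$ to $(W,\widetilde{\mathbb B},\widetilde U)$. The involution reverses the sign of $d$, so the first round returns the same $y_j$ as before. The second round therefore uses the same vectors $\mathbf e_j$. Since $\widetilde{\mathbb B}(\mathbf e_j)=x_j-d_j$, it also returns the same $y_j$. Hence *the observation times are identical*, and we have a coupling of $P^*$ and $P^-_\rho$.

*Step 3: comparing the observations.* By (B.2) and (B.4), on $[0,\infty)$,
$$B-\widetilde B=q,\qquad d\big(\underline X^2-\widetilde{\underline X}{}^2\big)_t=-\frac{\sqrt n}\kappa\,m(t)\big(q(t)+\widehat H_t\big)dt .$$
Before $\zeta^2_i$ is added, the $i$-th observations of the second asset therefore differ by
$$\delta_i=q(t_i)+H_{t_i}-n\int_{t_{i-1}}^{t_i}m(t)\big(q(t)+\widehat H_t\big)dt .$$
Since $nm$ is a probability density on $[t_{i-1},t_i]$,
$$|\delta_i|\le\sup_{t_{i-1}\le t\le t_i}\big\{|q(t_i)-q(t)|+|H_{t_i}-\widehat H_t|\big\}.$$

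The durations lie between $1/(2n)$ and $3/(2n)$, and $q$ has Lipschitz constant $O(s^{-1/2})$. The second term in the supremum is at most the oscillation of $H$ on $[v/n,(v+3)/n]$, where $v=\lfloor nt_{i-1}\rfloor$. Each $v$ occurs at most twice. Consequently,
$$E\sum_{t_i\le1}\delta_i^2\lesssim\frac1{ns}+a^2+\frac{a^2}nE\int_0^2G_t'^2dt\lesssim\frac1{ns}+a^2+\frac{a^4}{\alpha^2}.$$

Given all latent variables, the two data sets have the same times and are Gaussian with identity covariance. Their means differ by $\delta$, so their total variation distance is at most $|\delta|$. Taking expectations and adding the bound of Step 1 completes the proof. ∎

**Proof of Theorem 3.2.** Suppose two laws are within $1/3$ in total variation. Then under one of them, any estimator misses its target by at least half the difference of the two targets, with probability at least $1/3$.

Fix a large $M>1$. For those $n$ with $r_n\le Mn^{-1/4}$, apply Theorem 2.1 with two identical assets and $\underline X=0$.

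For the other $n$ we have $r_n^4=5\varepsilon^2s$. Hence $\alpha\gtrsim r_n^2$ and $ns\ge M^4/(5K^2)$. Take $a=tr_n$ and $\rho=1$ in Lemma B.3. The distance is $O(t^2+tr_n+M^{-2})$, which is below $1/3$ for small $t$ and large $M$. The integrated covariances differ by $a$, and the integrated variances of $Z^2$ differ by at least $2a$. ∎

## C Proof of Proposition 4.1 and Theorem 3.3

**Proof of Proposition 4.1.** Let $h=h_0$, and let $J$ be the sum of the jumps of $Z$ with norm above $\sqrt h$. Let $A_j$ be $D_j$ computed with $Z-J$ in place of $Z$, and put $B_j=D_j-A_j$.

The drift of $Z-J$ is $O(h^{(1-\beta)/2})=O(h^{-1/2})$. Its martingale part is regular, with jumps at most $\sqrt h$. By Bernstein's inequality for martingales and (A.3), $\max_{j,l}|A^l_j|\le u$ with probability tending to one.

On this event, consider a summand $D_i^1D_j^21_{\{|D_i^1|\vee|D_j^2|>u\}}$ of $\widehat{JV}$. It vanishes if $B_i^1=B_j^2=0$. Otherwise it differs from $B^1_iB_j^2$ by at most $2u^2+u(|B_i^1|+|B_j^2|)$. Hence
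$$\big|\widehat{JV}-Q(B^1,B^2)\big|\lesssim\sum_{t\le1:\ \Delta J_t\ne0}\big(u^2+u|\Delta J_t|\big).$$
The right side has mean $O(h^{1-\beta/2}(\log n)^4)$.

A jump in block $j$, with $2\le j\le N-1$, enters only $B_j^l$ and $B_{j+1}^l$. Its two weights are nonnegative and add up to one. So $Q(B^1,B^2)-JV$ consists of three kinds of terms:

- jumps in the end blocks or after $Nh$, which contribute $O(h)$ in $L^1$;
- co-jumps of norm at most $\sqrt h$, which contribute $O(h^{1-\beta/2})$;
- products of distinct jumps of $J$ at most $3h$ apart, which contribute $O(h\cdot h^{1-\beta})$, by compensating first the later jump and then the earlier one.

All three are $O(h^{1-\beta/2})=O(n^{-(2-\beta)/4})$. ∎

**Proof of Theorem 3.3.** Since $[Z^1,Z^2]_1=IC+JV$, part (a) follows from Lemma A.2 and Proposition 4.1.

For (b), Theorem 3.2 gives the bound $r_n$. The other bound follows by the usual moment matching. We may assume $\eta<1/4$. Fix a large even $M$. Solving a Vandermonde system gives a symmetric signed measure $\mu=\mu^+-\mu^-$, on finitely many points of $[-1,1]\setminus\{0\}$ and of total variation one, such that
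$$\int y^2d\mu>0,\qquad\int y^pd\mu=0\quad(3\le p<M).$$

Put $x=n^{-1/4-\eta}$. Let $L^\pm$ be compound Poisson processes whose Lévy measures are $x^{-\beta}$ times the images of $\mu^\pm$ under $y\mapsto xy$. To $L^-$ add an independent Brownian motion with variance $x^{2-\beta}\int y^2d\mu$. The cumulants of $L_{1/n}^\pm$ of order below $M$ agree, and hence so do the moments. Since $x^{-\beta}\le n$, we also have $E|L^\pm_{1/n}|^M\lesssim x^{M-\beta}/n$.

Take two identical assets with price $W+L^\pm$, times $i/n$, standard normal $\zeta_i$ and $\underline X=0$. The data are
$$\Gamma+\sum_i\big(L^\pm_{i/n}-L^\pm_{(i-1)/n}\big)\mathbf 1_i,$$
where $\Gamma=(W_{j/n}+\zeta_j)_{j\le n}$ and $\mathbf 1_i=(1_{\{j\ge i\}})_{j\le n}$.

The vector $\mathbf 1_i$ is the sum of a ramp of width $n^{-1/2}$ and a vector with $O(\sqrt n)$ bounded nonzero entries. Assign the ramp to $W$ and the rest to $\zeta$. This shows that the Cameron–Martin norm of $\mathbf 1_i$ for $\Gamma$ is $O(n^{1/4})$. The $M$-th derivative in $y$ of the density of $\Gamma+y\mathbf 1_i$ thus has $L^1$ norm $O(n^{M/4})$.

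Replace the increments of $L^+$ by those of $L^-$ one at a time, and use Taylor's formula. The total variation distance is $O(x^{M-\beta}n^{M/4})=O(n^{1-\eta M})$, which tends to zero for $M>1/\eta$. The integrated covariances differ by a constant times $x^{2-\beta}\ge n^{-(2-\beta)/4-\eta}$. ∎

## D Proof of Propositions 4.2 and 4.3

**Proof of Proposition 4.2.** As in [10], we use the Beveridge–Nelson decomposition [1]. Drop the index $l$. Put $\chi_i=\sqrt n(\underline X_{t_i}-\underline X_{t_{i-1}})$, $\tilde\lambda_v=\sum_{w\ge v}\lambda_w$ and $\tilde\mu_v=\sum_{w\ge v}\mu_w$. The noise in (4.1) equals
$$\tilde\lambda_0\zeta_i+\tilde\mu_0\chi_i-(\Theta_i-\Theta_{i-1}),\qquad\Theta_i=\sum_{v=0}^{i-1}\big(\tilde\lambda_{v+1}\zeta_{i-v}+\tilde\mu_{v+1}\chi_{i-v}\big).$$
Up to bounded factors, the first two terms are those treated in Appendix A.

The last term adds to $\overline Y_j$ the calendar average $R'_j$ of $-k^{-1}(\Theta_{i(t)+k}-\Theta_{i(t)})$. The sequences $\tilde\lambda$ and $\tilde\mu$ are absolutely summable. Jensen's inequality, [D$_\varepsilon$] and Young's convolution inequality give
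$$\sum_jR_j'^2\lesssim\frac1{k^2nh}\sum_{t_i\le1}\Theta_i^2\lesssim\frac1{n^2h}\sum_{t_i\le1}(\zeta_i^2+\chi_i^2)=O_p\Big(\frac1{nh}\Big).$$
In the last step we bounded the increments of $\underline X$ by its oscillations on deterministic intervals of length $O(1/n)$, each used a bounded number of times.

Since $1/(nh)\lesssim h\wedge(r_n^4/h)$, the terms $R_j'$ can be absorbed into the remainders in (A.3) and (A.6). The rest of the proof is unchanged. ∎

**Proof of Proposition 4.3.** Suppose that a centered normal limit exists along every such sequence. By uniform tightness, all the limiting standard deviations are at most some $\Sigma\in(0,\infty)$.

Fix $t>0$ and use the models of Appendix B with $a=tr_n$. For fixed $\rho$ the processes (B.1) do not depend on $n$. With $\Phi$ the standard normal distribution function, we get
$$\limsup_nP_\rho^-\big(\widehat C_n\ge\rho+\tfrac a2\big)\le1-\Phi\Big(\frac t{2\Sigma}\Big),\qquad\liminf_nP_\rho^+\big(\widehat C_n\ge\rho-\tfrac a2\big)\ge\frac12 .$$
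Since $n^{1/4}r_n\to\infty$, we have $ns\to\infty$. Lemma B.3 then gives
$$\int_0^1P^+_{\rho+a}\big(\widehat C_n\ge\rho+\tfrac a2\big)d\rho\le\int_0^1P^-_\rho\big(\widehat C_n\ge\rho+\tfrac a2\big)d\rho+Ct^2+o(1).$$
The left side differs from $\int_0^1P_\rho^+(\widehat C_n\ge\rho-a/2)d\rho$ by at most $a$. By Fatou's lemma,
$$\frac12\le1-\Phi\Big(\frac t{2\Sigma}\Big)+Ct^2 ,$$
which is false for small $t$. ∎
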